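# A Short Consistency Proof for Online Bayesian Experimental Design in Partially Observed Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian experimental design (BED) ranks experiments by their expected information gain (EIG). For state-space models, Pérez-Vieites et al. (2025) estimate the EIG with a nested particle filter and state that the estimator converges almost surely. Their argument relies on the error analysis of that filter and on the theory of nested Monte Carlo. We give a short proof that needs neither. One elementary averaging lemma handles every random step of the algorithm, and dominated convergence handles the logarithm. The proof requires no Lipschitz hypothesis and no compactness. Two examples show how the limit and the likelihood bounds in the original statement must be read.

## 1 Introduction

When measurements are costly, it pays to choose them by how much they are expected to reveal. BED measures this by the EIG, the mutual information between the parameters and the next observation (Lindley, 1956). If the system has a hidden state, both densities in the EIG are intractable and must be estimated.

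Pérez-Vieites et al. (2025) estimate them with the nested particle filter (NPF) of Crisan and Míguez (2018). Their main result, Theorem 3.1, is that the resulting EIG estimator is strongly consistent. They deduce it from $L^p$ bounds for the joint posterior, the parameter posterior and the conditional filters, together with a nested Monte Carlo (NMC) theorem of Rainforth et al. (2018). Most of the work lies in those cited results.

Consistency needs much less. The estimator averages over parameter particles, so their state filters only have to be accurate *on average*. This property survives each operation of the NPF, and it can be carried through the logarithm one observation value at a time.

**Contributions.** We provide (i) a *self-contained proof* of the consistency theorem, including convergence of the filter (Appendix A); (ii) *weaker hypotheses*, which follow from two of the original five; and (iii) a *precise mode of convergence*, with examples showing that the stronger literal readings are false. The proof does not use the examples or Appendix B.

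## 2 Background

### 2.1 Sequential Design in State-Space Models

As in the original theorem, fix a time $t\ge1$, the observations $y_{1:t-1}$ and the designs $\xi_{1:t}$. We drop the designs from the notation. The parameter $\theta\in D_\theta$ has prior $\mu_0$, and the initial state has an independent prior $\phi_0$. At time $s$ the transition kernel is $f_s(\mathrm dx'\mid x,\theta)$. The observation density is $g_s(y\mid x,\theta)$, relative to a $\sigma$-finite measure $\mathrm dy$.

For a bounded measurable $\psi(\theta,x)$ and a kernel $\phi(\mathrm dx\mid\theta)$, put

$$
f_s\psi(\theta,x)=\int\psi(\theta,x')\,f_s(\mathrm dx'\mid x,\theta),\qquad
\phi\psi(\theta)=\int\psi(\theta,x)\,\phi(\mathrm dx\mid\theta).
$$

Write $G_s(\theta,x)=g_s(y_s\mid x,\theta)$ for $s<t$, and $g_y(\theta,x)=g_t(y\mid x,\theta)$. Bayes' rule gives the state predictive $\bar\phi_s$, the state filter $\phi_s$ and the parameter posterior $\mu_s$:

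$$
\bar\phi_s\psi=\phi_{s-1}f_s\psi,\qquad
\phi_s\psi=\frac{\bar\phi_s(G_s\psi)}{\bar\phi_sG_s},\qquad
\mu_s(u)=\frac{\mu_{s-1}(u\,\bar\phi_sG_s)}{\mu_{s-1}(\bar\phi_sG_s)}. \tag{1}
$$

The likelihood is $L_\theta(y)=\bar\phi_tg_y(\theta)$ and the evidence is $Z(y)=\int L_\theta(y)\,\mu_{t-1}(\mathrm d\theta)$. The EIG is

$$
\mathcal I=\iint L_\theta(y)\log\frac{L_\theta(y)}{Z(y)}\,\mu_{t-1}(\mathrm d\theta)\,\mathrm dy. \tag{2}
$$

### 2.2 Nested Particle Filters (NPFs)

The NPF holds $M$ parameters $\theta^m$, each with $N$ states $x^{m,n}$. They start as independent draws from the priors. Step $s$ has four operations, and the draws within each are independent given the past.

1. *Jittering.* Replace $\theta^m$ by a draw from a kernel $\kappa_M(\cdot\mid\theta^m)$.
2. *Propagation.* Replace $x^{m,n}$ by a draw from $f_s(\cdot\mid x^{m,n},\theta^m)$.
3. *State resampling.* Record $W^m=\frac1N\sum_nG_s(\theta^m,x^{m,n})$. For each $m$, resample $N$ states with probabilities proportional to $G_s(\theta^m,x^{m,n})$.
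4. *Parameter resampling.* Draw indices $i_1,\dots,i_M$ with probabilities proportional to $W^1,\dots,W^M$. The new $m$th parameter is $\theta^{i_m}$, together with its states.

### 2.3 The EIG Estimator

From the output at time $t-1$, draw jittered parameters $\dot\theta^m\sim\kappa_M(\cdot\mid\theta^m)$, and then

$$
\tilde x^{m,n},\,\ddot x^{m,n}\sim f_t(\cdot\mid x^{m,n},\theta^m),\qquad
\dot x^{m,n}\sim f_t(\cdot\mid x^{m,n},\dot\theta^m),\qquad
\tilde y^{m,n}\sim g_t(\cdot\mid\tilde x^{m,n},\theta^m),
$$

each with fresh randomness. The likelihood and evidence estimators are

$$
\widehat L^m(y)=\frac1N\sum_n g_y(\theta^m,\ddot x^{m,n}),\qquad
\widehat Z(y)=\frac1{MN}\sum_{m,n}g_y(\dot\theta^m,\dot x^{m,n}),
$$

and the EIG estimator of Pérez-Vieites et al. (2025) is

$$
\widehat{\mathcal I}=\frac1{MN}\sum_{m,n}\log\frac{\widehat L^m(\tilde y^{m,n})}{\widehat Z(\tilde y^{m,n})}. \tag{3}
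$$

Their third sample size, the number of pseudo-observations, is by definition $MN$. The weights are uniform because their algorithm resamples at every step. Appendix B covers evaluation before resampling.

## 3 Proposed Analysis

### 3.1 Reading the Statement

Two points are left implicit in the original theorem.

**Likelihood bounds.** Its Assumption C.5 bounds the observation density above and away from zero at each $y$. Its Assumption C.6 then derives square-integrability of $\log(L/Z)$ from these bounds, a step that needs uniformity in $y$. We therefore read the bounds as uniform. Our hypothesis is weaker still, since it lets them vary with $y$ subject to an integrability condition. If they may vary arbitrarily, the conclusion is false (Section 5.2).

**The limit.** Almost sure convergence concerns the joint law of the runs with different $(M,N)$, which the algorithm does not specify. Call $S\subset\mathbb N^2$ *admissible* if

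$$
\sum_{(M,N)\in S}e^{-cM}<\infty\qquad\text{for every }c>0. \tag{4}
$$

Any sequence of pairs with strictly increasing $M$ is admissible, however slowly or quickly $N$ grows. So is the whole region $N\le e^{\sqrt M}$. Throughout, $M,N\to\infty$ means $\min(M,N)\to\infty$.

### 3.2 Consistency of the EIG Estimator

We assume that jittering rarely moves a particle (Assumption A.1) and that the likelihood is bounded as above (Assumption A.2). Remark A.3 derives both from the original hypotheses.

**Theorem 3.1.** *Under Assumptions A.1 and A.2, the following hold for any $t$ and $\xi_t$.*

*(a) For every joint law of the runs, $\widehat{\mathcal I}\to\mathcal I$ almost surely as $M,N\to\infty$ within any admissible set.*

*(b) As $M,N\to\infty$ without restriction, $\widehat{\mathcal I}\to\mathcal I$ in probability, and almost surely for a suitable joint law of the runs.*

For sequences of sample sizes, (4) is exactly the condition under which (a) holds for all models and joint laws (Section 5.1).

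The proof follows two properties through the filter. The parameter particles have the correct empirical limit, and the error of their state filters, averaged over $m$, tends to zero. We then replace the pseudo-observations in (3) by an integral over $y$. For fixed $y$, the two properties give the limit of the integrand, and dominated convergence finishes the proof. Appendix A contains the whole argument.

## 4 Related Work

The closest work, and the only earlier argument for this theorem that we know, is that of Pérez-Vieites et al. (2025). It uses the bounds of Crisan and Míguez (2018), which also give a rate $M^{-1/2}+N^{-1/2}$ for the filter. We do not prove a rate. Crisan and Míguez observe that kernels which seldom move a particle satisfy their regularity condition. We use the converse.

For NMC, Theorem 1 of Rainforth et al. (2018) bounds the mean squared error when outer samples are independent and inner samples are drawn afresh. In (3) the particles interact and inner samples are shared, so that theorem does not apply directly. Ao and Li (2024) bound the mean squared error under sample reuse for static models whose likelihood is bounded above and away from zero.

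Checking that each operation of a particle filter preserves convergence is a standard method (Crisan and Doucet, 2002; Douc and Moulines, 2008). Treating a group of particles as one unit comes from island models (Vergé et al., 2015). For these, Del Moral et al. (2016) propagate consistency of the pooled sample and a bound on the worst island. Ichard and Vergé (2015) prove almost sure convergence for labeled islands with polynomially related sample sizes. We follow the same pattern, but propagate the mean absolute error of the islands, each measured against its own target. The Fubini argument in our last step is the one used in Glick's (1974) version of Scheffé's lemma for random densities.

## 5 Examples

Both examples take $t=1$ and $\kappa_M(\cdot\mid\theta)=\delta_\theta$, and their state filters do not depend on $\theta$. The original assumptions on the kernel and the filter thus hold trivially.

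### 5.1 Independent Runs

Let $\theta$ be uniform on $[0,1]$ and fix $c>0$. Let $y\in\{0,1\}$, with

$$
g_1(1\mid x,\theta)=\tfrac13+\tfrac13\max(\theta-e^{-c},0).
$$

All five original assumptions hold, and $\mathcal I>0$. With probability $e^{-cM}$, every parameter particle is at most $e^{-c}$, and then $\widehat{\mathcal I}=0$.

Suppose the runs are independent, and that for every $k$ the sum of $e^{-cM}$ over the pairs in $S$ with $M,N\ge k$ diverges. By the second Borel–Cantelli lemma, almost surely $\widehat{\mathcal I}=0$ for pairs with arbitrarily large $\min(M,N)$. Convergence therefore fails for $S=\mathbb N^2$. With a suitable $c$, it also fails along any sequence with $M,N\to\infty$ that violates (4).

### 5.2 Bounds That Depend Arbitrarily on the Observation

For $j\ge1$ put $\beta_j=2^{j^2}$, and choose disjoint intervals $A_j\subset(0,1)$ of length $e^{-\beta_j}$. Each $q_j=\frac12(1+e^{\beta_j}\mathbf 1_{A_j})$ is a density on $(0,1)$. Place unit intervals $B_1,B_2,\dots$ along the real line, with a gap of length $e^{\beta_{j+1}}$ after $B_j$.

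The new state is uniform on $B_j$ with probability $2^{-j}$, independently of the old state and of $\theta$. Set $g_1(\cdot\mid x,\theta)=q_j$ for $x\in B_j$. Interpolate linearly across the gaps, and use $q_1$ to the left of $B_1$.

Then $g_1\ge\frac12$, $\sup_xg_1(y\mid x,\theta)<\infty$ for each $y$, and $\log g_1$ is 1-Lipschitz in $x$. Moreover $\log(L/Z)\equiv0$, so this integrand is Lipschitz and square-integrable, and $\mathcal I=0$.

Take $j$ even and $M=N=2^{j/2}$. The following events are independent:

- All $\ddot x^{m,n}$ lie in $B_1\cup\dots\cup B_{j-1}$. The probability is $(1-2^{1-j})^{2^j}\to e^{-2}$.
- Some $\dot x^{m,n}$ lies in $B_j$. The probability is at least $1-e^{-1}$.
- Some $\tilde y^{m,n}$ lies in $A_j$. The probability is at least $1-e^{-1/2}$.

On their intersection, every logarithm in (3) is at most $\beta_{j-1}+\log2$, and one is at most $j\log2-\beta_j$. Hence, with probability bounded away from zero,

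$$
\widehat{\mathcal I}\le\beta_{j-1}+2-2^{-j}\beta_j\longrightarrow-\infty .
$$

The estimator is not even consistent in probability.

## 6 Conclusions

Consistency of the NPF estimator of the EIG follows from one averaging lemma, an induction over the operations of the filter, and dominated convergence. The state filters need only be controlled on average, and no regularity in the parameter is required.

## Impact Statement

This work is mathematical. It clarifies a guarantee for an existing algorithm and introduces no new application.

## Appendix A. Proof of Consistency

Fix an admissible set $S$. Unless stated otherwise, limits are almost sure limits as $M,N\to\infty$ in $S$. For arrays indexed by $m$, write

$$
\langle A^m\rangle=\frac1M\sum_{m=1}^MA^m,\qquad
A^m\approx B^m\ \text{ if }\ \langle|A^m-B^m|\rangle\to0 .
$$

The relation $\approx$ is transitive and implies $\langle A^m\rangle-\langle B^m\rangle\to0$. It is preserved by Lipschitz functions of one or several arrays.

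**Assumption A.1 (Rare moves).** As $M\to\infty$, $\ \sup_\theta\kappa_M(D_\theta\setminus\{\theta\}\mid\theta)\to0$.

**Assumption A.2 (Likelihood bounds).** Each $G_s$, $s<t$, lies between two positive constants. There are measurable functions $a,b$ and a constant $\lambda>0$ such that $0<a(y)\le g_y\le b(y)<\infty$ for almost every $y$, and

$$
\int b(y)\,\big(b(y)/a(y)\big)^\lambda\,\mathrm dy<\infty. \tag{5}
$$

We remove the exceptional null set from the observation space.

**Remark A.3.** Assumption C.3 of Pérez-Vieites et al. (2025) requires

$$
\int|h(\theta')-h(\theta)|\,\kappa_M(\mathrm d\theta'\mid\theta)\le c_\kappa\|h\|_\infty/\sqrt M
$$

for all $\theta$ and all bounded measurable $h$. Taking $h=\mathbf 1_{\{\theta\}}$ gives Assumption A.1. Their Assumption C.5, read as in Section 3.1, gives constant $a$ and $b$. The observation space then has measure at most $1/a$, so (5) holds. Condition (5) also allows Gaussian noise around a bounded mean, since there $b$ has Gaussian tails and $b/a$ grows at most exponentially.

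### A.1 An Averaging Lemma

**Lemma A.4.** *For each run, let $\mathbb E'$ denote conditional expectation given some $\sigma$-field. The constants $\lambda,C,K>0$ below do not depend on the run.*

*(a) If $V^1,\dots,V^M$ are conditionally independent and $\mathbb E'e^{\lambda|V^m|}\le C$, then $\langle V^m\rangle-\langle\mathbb E'V^m\rangle\to0$.*

*(b) If the $V^{m,n}$ are conditionally independent and $|V^{m,n}|\le K$, then $\frac1N\sum_nV^{m,n}\approx\frac1N\sum_n\mathbb E'V^{m,n}$.*

*Proof.* (a) This is Chernoff's argument. Put $X^m=V^m-\mathbb E'V^m$. Jensen's inequality gives $\mathbb E'e^{\lambda|X^m|}\le C^2$. Expanding the exponential then gives $\mathbb E'e^{\pm rX^m}\le1+r^2C^2/\lambda^2$ for $0<r\le\lambda$. By conditional independence and Markov's inequality,

$$
\mathbb P\big(|\langle X^m\rangle|>\varepsilon\big)\le2\exp\big(-M(r\varepsilon-r^2C^2/\lambda^2)\big).
$$

For small $r$ this is summable over $S$ by (4). Apply the Borel–Cantelli lemma.

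(b) The variables $\big|\frac1N\sum_n(V^{m,n}-\mathbb E'V^{m,n})\big|$ are conditionally independent and bounded by $2K$. By Cauchy–Schwarz, their conditional means are at most $K/\sqrt N$. Apply (a) to them. ∎

### A.2 Convergence of the Filter

At any stage of the algorithm, write $\eta^m\psi=\frac1N\sum_n\psi(\theta^m,x^{m,n})$. We say that the particles *track* $(\mu,\phi)$ if, for all bounded measurable $u$ and $\psi$,

$$
\langle u(\theta^m)\rangle\to\mu(u)\qquad\text{and}\qquad\eta^m\psi\approx\phi\psi(\theta^m). \tag{6}
$$

The null sets may depend on $u$ and $\psi$. The second condition says that $\langle e^m\rangle\to0$, where $e^m=|\eta^m\psi-\phi\psi(\theta^m)|\le2\|\psi\|_\infty$.

**Lemma A.5.** *For $1\le s\le t$, the output at time $s-1$ tracks $(\mu_{s-1},\phi_{s-1})$. After propagation through $f_s$, with or without jittering first, it tracks $(\mu_{s-1},\bar\phi_s)$.*

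*Proof.* We use induction on $s$. Each use of Lemma A.4 conditions on all earlier draws of the run.

*Initialization.* Apply Lemma A.4(a) to $u(\theta^m)$, and then Lemma A.4(b) to $\psi(\theta^m,x^{m,n})$.

*Jittering.* Let $J^m$ indicate that $\theta^m$ moves. Lemma A.4(a) and Assumption A.1 give $\langle J^m\rangle\to0$. The averages $\langle u(\theta^m)\rangle$ and $\langle e^m\rangle$ change by at most $2\|u\|_\infty\langle J^m\rangle$ and $2\|\psi\|_\infty\langle J^m\rangle$. So (6) is preserved.

*Propagation.* Denote the state averages after propagation by $\bar\eta^m$. By Lemma A.4(b), and (6) applied to $f_s\psi$,

$$
\bar\eta^m\psi\approx\eta^m(f_s\psi)\approx\bar\phi_s\psi(\theta^m).
$$

This proves the second claim. For the remaining two operations, let $s<t$.

*State resampling.* By Lemma A.4(b), the new state averages satisfy

$$
\eta^m\psi\approx\frac{\bar\eta^m(G_s\psi)}{\bar\eta^mG_s}
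\approx\frac{\bar\phi_s(G_s\psi)(\theta^m)}{\bar\phi_sG_s(\theta^m)}=\phi_s\psi(\theta^m).
$$

The middle step holds because the numerators are bounded and the denominators are at least $\inf G_s>0$. The particles now track $(\mu_{s-1},\phi_s)$.

*Parameter resampling.* For any uniformly bounded array $A^m$ determined by the earlier draws, Lemma A.4(a) gives

$$
\langle A^{i_m}\rangle-\frac{\langle W^mA^m\rangle}{\langle W^m\rangle}\to0 .
$$

Here $W^m=\bar\eta^mG_s\approx\bar\phi_sG_s(\theta^m)$. For $A^m=u(\theta^m)$, the ratio therefore tends to $\mu_s(u)$, by (6) and (1). For $A^m=e^m$, the error relative to $\phi_s$, the ratio is at most $(\sup G_s/\inf G_s)\langle e^m\rangle\to0$. So the output tracks $(\mu_s,\phi_s)$. ∎

### A.3 Proof of Theorem 3.1

**Averaging out the pseudo-observations.** Condition on every draw except the $\tilde y^{m,n}$, and put

$$
V^m=\frac1N\sum_n\log\frac{\widehat L^m(\tilde y^{m,n})}{\widehat Z(\tilde y^{m,n})},\qquad
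Q^m(y)=\frac1N\sum_ng_y(\theta^m,\tilde x^{m,n}).
$$

The $V^m$ are conditionally independent, and $\widehat{\mathcal I}=\langle V^m\rangle$. All of $Q^m$, $\widehat L^m$, $\widehat Z$, $L_\theta$ and $Z$ lie between $a$ and $b$. By convexity of the exponential,

$$
\mathbb E'e^{\lambda|V^m|}\le\int Q^m\,(b/a)^\lambda\,\mathrm dy\le\int b\,(b/a)^\lambda\,\mathrm dy<\infty .
$$

Lemma A.4(a) now gives

$$
\widehat{\mathcal I}-\int H(y)\,\mathrm dy\to0,\qquad\text{where}\quad
H(y)=\Big\langle Q^m(y)\log\frac{\widehat L^m(y)}{\widehat Z(y)}\Big\rangle. \tag{7}
$$

**Convergence at a fixed observation.** Fix $y$. By Lemma A.5, each of the systems $(\theta^m,\tilde x^{m,n})$, $(\theta^m,\ddot x^{m,n})$ and $(\dot\theta^m,\dot x^{m,n})$ tracks $(\mu_{t-1},\bar\phi_t)$. Taking $\psi=g_y$ and $u(\theta)=L_\theta(y)$ in (6) gives

$$
Q^m(y)\approx L_{\theta^m}(y),\qquad\widehat L^m(y)\approx L_{\theta^m}(y),\qquad\widehat Z(y)\to Z(y).
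$$

The map $(q,l,z)\mapsto q\log(l/z)$ is Lipschitz on $[a(y),b(y)]^3$. Making these three substitutions therefore changes $H(y)$ by an amount that tends to zero. Applying (6) to $u(\theta)=L_\theta(y)\log(L_\theta(y)/Z(y))$, we obtain

$$
H(y)\to\int L_\theta(y)\log\frac{L_\theta(y)}{Z(y)}\,\mu_{t-1}(\mathrm d\theta). \tag{8}
$$

**Convergence of the integral.** There are countably many runs, so the set of pairs (outcome, $y$) at which (8) fails is measurable. By Fubini's theorem, almost surely (8) holds for almost every $y$. Also,

$$
|H|\le b\log(b/a)\le\lambda^{-1}b\,(b/a)^\lambda,
$$

which is integrable by (5). Dominated convergence gives $\int H\,\mathrm dy\to\mathcal I$. Together with (7), this proves (a).

**Unrestricted limits.** Every sequence with $M,N\to\infty$ has a subsequence with strictly increasing $M$, which is admissible. So (a) implies convergence in probability.

The last claim is Skorokhod's quantile construction. Let $F_{M,N}$ be the distribution function of $|\widehat{\mathcal I}-\mathcal I|$, and let $U$ be uniform on $(0,1)$. Draw each run from its conditional law given that this error equals $F_{M,N}^{-1}(U)$. Every run then has the correct law. For each $\varepsilon>0$ we have $F_{M,N}(\varepsilon)\to1>U$, so the error is eventually at most $\varepsilon$. This proves (b). ∎

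## Appendix B. Two Variants

**Evaluation before resampling.** Suppose the two resampling operations at time $t-1\ge1$ are omitted. The averages over $m$ and $n$ then carry the weights

$$
v^m=W^m/\langle W^m\rangle,\qquad v^{m,n}=G_{t-1}(\theta^m,x^{m,n})/W^m .
$$

Both are at most $R=\sup G_{t-1}/\inf G_{t-1}$. By Lemma A.4(b), the weighted $Q^m$ satisfies

$$
Q^m(y)\approx\bar\eta^m(G_{t-1}\,f_tg_y)/W^m\approx L_{\theta^m}(y).
$$

The same holds for $\widehat L^m(y)$. It also holds for the inner sums of $\widehat Z(y)$, since jittering affects a vanishing fraction of them. The last step of Lemma A.5 showed that $\langle v^mu(\theta^m)\rangle\to\mu_{t-1}(u)$. Section A.3 therefore applies with the weights inserted, using the exponent $\lambda/R$ in Lemma A.4(a).

**Small moves instead of rare moves.** A truncated Gaussian kernel moves every particle, so it satisfies neither Assumption A.1 nor the original Assumption C.3. Theorem 3.1 still holds if Assumption A.1 is replaced by the following conditions:

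- The set $D_\theta$ is compact, and $\sup_\theta\kappa_M(\{\theta':\|\theta'-\theta\|>\delta\}\mid\theta)\to0$ for each $\delta>0$.
- The functions $G_s$ and $g_y$ are continuous, and each $f_s$ maps bounded continuous functions of $(\theta,x)$ to continuous functions.

To see this, restrict (6) to bounded continuous $u$ and $\psi$. By (1), every test function in the proof stays in this class, so only the jittering step changes. For a bounded continuous $\chi$, put

$$
\omega_\delta(x)=\sup_{\|\theta-\theta'\|\le\delta}|\chi(\theta,x)-\chi(\theta',x)|.
$$

This function is bounded. By compactness it is continuous and decreases to zero with $\delta$. By Lemma A.4(a), the fraction of moves longer than $\delta$ tends to zero. So the mean absolute change of $\eta^m\chi$ under jittering has limit superior at most $\lim\langle\eta^m\omega_\delta\rangle=\mu(\phi\omega_\delta)$. This bound tends to zero with $\delta$, by dominated convergence. Taking $\chi=u$ and $\chi=\psi-\phi\psi$ shows that both parts of (6) are preserved.
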